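# A phase transition in the step-size adjustment of the Elo algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to adjust the step size of the Elo algorithm, used in the Glicko system, is to divide each update by the information that the team has accumulated. We analyze this nonlinear rule for static Bradley–Terry skills and randomly paired rounds. For a bounded symmetric skill distribution, letting first the number of teams and then the number $t$ of rounds grow, we show that one eigenvalue $\rho$ governs the learning curve. If $\rho<1/2$, the mean-square deviation is asymptotic to $d_\star/t$, and no method has a smaller constant when the skills have a smooth density. This holds for every initial step without Glicko's attenuation factor, and for small initial steps with it. If $\rho>1/2$ and the initial step is small, the ratings remain compressed and the deviation decays only as $t^{-2(1-\rho)}$. The parametric rate also fails, for every initial step, in each finite league whose corresponding eigenvalue exceeds $1/2$. Almost surely, this includes all sufficiently large leagues with Gaussian skills of variance above $\pi^2/3$. Finally, one auxiliary rating per team restores $d_\star/t$ in the large-league limit, for every bounded symmetric distribution.

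## 1. Introduction

The Elo algorithm [2] moves the ratings of two opponents in proportion to the difference between the result of their game and its prediction. Its accuracy depends on the step size. Zanco, Szczecinski, Kuhn and Seara [1] described this dependence for round-robin tournaments through an approximate model borrowed from adaptive filtering. They showed how the best constant step varies with the number of games and with the variance $v$ of the skills, and they proposed the study of step-size adjustment rules as further work.

One such rule is already in wide use. In the Glicko system [3], and in related simplified Kalman filters [4], each team carries a precision that grows with the information in its games. The step is the inverse of this precision. Correlations between the errors of different teams are discarded, so a game costs only a few operations. It is natural to expect that little is lost in a large league, where two given teams rarely meet. We show that this expectation is exactly right on one side of a threshold, and that on the other side even the exponent of convergence can be lost.

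Rigorous work on the Elo algorithm has concentrated on constant steps. It includes a kinetic limit [5], convergence to a stationary distribution [6, 7], an error bound of the order of the square root of the step [7], and guarantees for time averages of capped ratings [8]. Approximate formulas for variable steps appear in [9]. For the batch maximum-likelihood estimate, the asymptotic variance is known when each team plays sufficiently many games [10, 11]. To our knowledge, no learning curve has been proved for the Glicko update.

Several of our tools come from stochastic approximation. In fixed dimension, the critical value $1/2$ for steps of order $1/t$ and the factor $c^2/(2c-1)$ associated with a gain $c$ are classical [12, 13]. Efficiency can then be obtained by averaging [14] or with a full information matrix [15]. Here the dimension is unbounded, the gain is diagonal and depends on the data, and the iterates are neither capped nor regularized. Moreover, in the large-league limit the slow mode receives no noise, so a separate argument is needed to show that it is present. Our contributions are to

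i) derive the large-league learning curves of the rule for bounded symmetric skills, and show that they meet a lower bound valid for all methods when $\rho<1/2$ and the skills have a smooth density (Proposition 1 and Theorem 1);

ii) prove the slowdown above the threshold, in large leagues for small initial steps (Theorem 1) and in finite leagues for all initial steps (Theorem 2);

iii) locate the threshold in terms of the variance of Gaussian skills (Proposition 2); and

iv) give a modification that attains the optimal large-league constant on both sides of the threshold (Theorem 3).

Section 2 states the problem and Section 3 contains the analysis. Section 4 draws design guidelines, Section 5 gives examples, and Section 6 concludes. The global convergence estimates are proved in Appendix A.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $(x)_+=\max(x,0)$. The notation $X\lesssim Y$ means $X\le CY$, and $X\asymp Y$ means that both $X\lesssim Y$ and $Y\lesssim X$. A prime on a team variable refers to the opponent. Table 1 lists the main symbols.

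**Table 1.** Main symbols.

| Variable | Definition |
|---|---|
| $M$, $t$ | Number of teams, number of rounds |
| $\theta^*$, $\mu$ | True skill and its distribution |
| $\theta_t$, $u_t=\theta_t-\theta^*$ | Rating and its error |
| $P_t$, $c$ | Precision and gain |
| $\sigma$, $\mathcal L$ | Logistic function and its derivative |
| $d_t$, $\ell_t$ | Mean-square deviation (MSD) per team, mean excess loss |
| $\rho$, $\phi$ | Eigenvalue and eigenfunction of the slow mode |

## 2. Problem statement

### 2.1. Rating model

An even number $M$ of teams have fixed skills $\theta_1^*,\dots,\theta_M^*$. In each round $t=0,1,\dots$, they are paired by an independent, uniformly random perfect matching. This is the random model of round-robin scheduling in [1], organized in rounds. Given skills and pairings, the results are independent and
$$
\Pr\{i\text{ beats }j\}=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(z)=\frac1{1+e^{-z}} .
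\tag{1}
$$
There are no draws and no home-field advantage. We put $\mathcal L(z)=\sigma(z)\sigma(-z)=1/(2+2\cosh z)$.

### 2.2. Rating problem and algorithm

Each team starts with rating $\theta_0=0$ and precision $P_0>0$. In round $t$ it meets an opponent in state $(\theta_t',P_t')$ and scores $y_t\in\{0,1\}$. With $z_t=\theta_t-\theta'_t$ and $g=g(P_t')$, it computes
$$
q_t=g^2\mathcal L(gz_t),\qquad r_t=g\,[y_t-\sigma(gz_t)],
$$
$$
P_{t+1}=P_t+q_t,\qquad \theta_{t+1}=\theta_t+\frac{c\,r_t}{P_{t+1}} .
\tag{2}
$$
The gain $c\ge1$ is a constant, whose usual value is $1$. We consider two versions.

- The *plain rule* has $g\equiv1$. It is the Elo algorithm with step $c/P_{t+1}$.
- The *attenuated rule* has $g(P)=[1+3/(\pi^2P)]^{-1/2}$. For $c=1$, it is the Glicko update [3] for static skills and one game per rating period.

The performance measures are those of [1]: the MSD and the excess logarithmic loss. If the true difference of skills is $\Delta$, the excess loss of predicting $\sigma(z)$ is
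$$
D(\Delta,z)=\int_\Delta^z[\sigma(w)-\sigma(\Delta)]\,dw .
\tag{3}
$$

## 3. Proposed stochastic analysis

### 3.1. Assumptions

Unless stated otherwise, we assume the following.

**(A)** The skills are independent with law $\mu$. This law is symmetric about $0$, is supported in $[-B,B]$, and is not concentrated at $0$.

The *large-league process* $(\theta^*,\theta_t,P_t)$ follows (1) and (2), with the opponent in round $t$ being a fresh independent copy of $(\theta^*,\theta_t,P_t)$. We define
$$
d_t=\mathbb E[u_t^2],\qquad \ell_t=\mathbb E[D(\theta^*-\theta^{*\prime},z_t)] .
$$
These are the limits, as $M\to\infty$, of the MSD per team and of the excess loss per game. To see this, trace backwards in time the teams that can influence a given game of round $t$. Their number doubles in every round unless two of them meet, which has probability $O(4^t/M)$. Outside this event the computation is exactly the one that defines the large-league process. Since $|\theta_t|\le ct/P_0$, the expectations converge.

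By induction, the law of the process is invariant under a simultaneous change of sign of $\theta^*$ and $\theta_t$. Hence $\mathbb E u_t=0$ and
$$
m_t(x)=\mathbb E[u_t\mid\theta^*=x]
$$
is an odd function. We write $\mathbb E_t$ for expectation given the team's own skill and its history before round $t$.

We need estimates that are uniform in the initial precision. Fix $P_{\min}\in(0,1]$ and put
$$
n_t=P_0+t,\qquad \tau_t=n_t/P_0 .
$$
Constants and exponents may depend on $\mu$, $c$ and $P_{\min}$, and constants also on the order of a moment. They do not depend on $t$ or on $P_0\ge P_{\min}$. Thus $P_t\le n_t$, $1/n_t\lesssim1/\tau_t$, and $g\ge g_0$ for a constant $g_0>0$. Directly from (2),
$$
|r_t|\le1,\qquad g_0^2\mathcal L(z_t)\le q_t\le\min\{\tfrac14,e^{-g_0|z_t|}\},
$$
$$
|r_t-y_t+\sigma(z_t)|+|q_t-\mathcal L(z_t)|\lesssim1-g\lesssim1/P_t' .
\tag{4}
$$

We repeatedly use a comparison of the type introduced in [12]. Let $U_t\ge0$ and $\alpha,\alpha'>0$, and start at a time when $U_t$ and $\tau_t$ are bounded by constants. Then
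$$
U_{t+1}\le\Big(1-\frac\alpha{n_t}\Big)U_t+\frac{C\tau_t^{-\alpha'}}{n_t}
\quad\Longrightarrow\quad
U_t\lesssim\tau_t^{-\min(\alpha,\alpha')}(1+\ln\tau_t).
\tag{5}
$$
This follows by iteration from $1-\alpha/n_t\le(n_t/n_{t+1})^\alpha$.

### 3.2. Information bound and slow mode

The Fisher information in one game of a team with skill $x$ is
$$
\lambda(x)=\int\mathcal L(x-x')\,\mu(dx'),\qquad\text{and we set}\qquad d_\star=\int\frac{\mu(dx)}{\lambda(x)} .
$$

**Proposition 1.** *Suppose that $\mu$ has a positive $C^1$ density $f$ on $(-B,B)$. Let $R_t$ be the infimum, over all $M$ and all estimators, of the mean-square error in the skill of a given team after $t$ rounds. Then $\liminf_{t\to\infty}tR_t\ge d_\star$.*

*Proof.* We use the van Trees argument [16]. Reveal the pairings and all other skills. The score $S$ for the remaining skill has conditional mean zero, and $\mathbb E[S^2\mid\theta^*]=t\lambda(\theta^*)$. Let $w$ be $C^1$ with compact support in $(-B,B)$. Integration by parts gives
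$$
\mathbb E\Big[(\hat\theta-\theta^*)\Big(wS+\frac{(wf)'}{f}\Big)\Big]=\mathbb E w .
$$
By the Cauchy–Schwarz inequality, $R_t\ge(\mathbb Ew)^2/(t\,\mathbb E[w^2\lambda]+C_w)$. Let $t\to\infty$, and then let $w\to1/\lambda$ in $L^2(\mu)$. ∎

The errors of the opponents act on a team through the operator
$$
Tf(x)=\frac1{\lambda(x)}\int\mathcal L(x-x')f(x')\,\mu(dx') .
$$
It is compact and self-adjoint for $\langle f_1,f_2\rangle=\int\lambda f_1f_2\,d\mu$, and
$$
\langle f,(I-T)f\rangle=\frac12\iint\mathcal L(x-x')[f(x)-f(x')]^2\,\mu(dx)\mu(dx') .
\tag{6}
$$
On odd functions, restricted to $x>0$, the operator $T$ has a kernel equal to $1/\lambda(x)$ times
$$
\mathcal L(x-x')-\mathcal L(x+x')=\frac{\sinh x\,\sinh x'}{[1+\cosh(x-x')][1+\cosh(x+x')]}>0 .
\tag{7}
$$
By Jentzsch's theorem, the norm of a compact self-adjoint operator with a positive kernel is a simple eigenvalue with a positive eigenfunction. Let $\rho$ be this eigenvalue of $T$ on odd functions. Let $\phi$ be its eigenfunction, with $\phi>0$ on $(0,B]$ and $\int\phi^2d\mu=1$. By (6), $0<\rho<1$.

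### 3.3. Learning curves

**Theorem 1.** *Assume (A) and put $\gamma=c(1-\rho)$. Consider the plain rule with any $P_0>0$, or the attenuated rule with $P_0$ above a constant that depends on $\mu$ and $c$. As $t\to\infty$, the following statements hold.*

*(i) If $\gamma>1/2$, then*
$$
t\,d_t\to\frac{c^2}{2c-1}\,d_\star,\qquad t\,\ell_t\to\frac{c^2}{2c-1}.
$$

*(ii) If $\gamma<1/2$, there is a constant $A=A(P_0)$ such that $\tau_t^{\gamma}u_t\to-A\phi(\theta^*)$ in $L^2$, and*
$$
\tau_t^{2\gamma}d_t\to A^2,\qquad \tau_t^{2\gamma}\ell_t\to(1-\rho)\langle\phi,\phi\rangle A^2 .
$$

*(iii) If $\gamma=1/2$, then $t\,d_t\to c^2d_\star/(2c-1)+P_0A^2$ for a constant $A=A(P_0)$.*

*(iv) In cases (ii) and (iii), $A(P_0)$ tends to a strictly positive limit as $P_0\to\infty$.*

For the usual gain $c=1$, the rule therefore attains the bound of Proposition 1 when $\rho<1/2$. When $\rho>1/2$ and $P_0$ is large, both $d_t$ and $\ell_t$ have the exact order $t^{-2(1-\rho)}$.

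The proof occupies Sections 3.4–3.7. It starts from a global estimate proved in Appendix A.

**Lemma 1.** *Under the hypotheses of Theorem 1, there is $a\in(0,1/2)$ with the following property. For every $p<\infty$, conditionally on $\theta^*=x$ and uniformly in $x\in[-B,B]$,*
$$
\|u_t\|_p+\Big\|\frac{P_t}{n_t}-\lambda(x)\Big\|_p\lesssim\tau_t^{-a},\qquad \Big\|\frac1{P_t}\Big\|_p\lesssim\frac1{n_t}.
\tag{8}
$$

### 3.4. Linearization of the algorithm

Write $\lambda=\lambda(\theta^*)$ and
$$
h_t=\mathcal L(\theta^*-\theta^{*\prime}),\qquad \xi_t=y_t-\sigma(\theta^*-\theta^{*\prime}),\qquad \varepsilon_t=\frac{n_t\lambda}{P_{t+1}}-1 .
$$
By (8), $\|\varepsilon_t\|_p\lesssim\tau_t^{-a}$. The update (2) can be written exactly as
$$
u_{t+1}=u_t+\frac c{n_t}\big[-u_t+Tm_t(\theta^*)+\zeta_t+\mathcal R_t\big],
\tag{9}
$$
where
$$
\zeta_t=\frac{(1+\varepsilon_t)\xi_t-h_t(u_t-u_t')}{\lambda}+u_t-Tm_t(\theta^*),
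$$
$$
\mathcal R_t=\frac{\varepsilon_t(r_t-\xi_t)+r_t-\xi_t+h_t(u_t-u_t')}{\lambda}.
$$
The variable $\varepsilon_t$ is determined before the result is known. Also $\mathbb E_th_t=\lambda$ and $\mathbb E_t[h_tu_t']=\lambda Tm_t(\theta^*)$. Hence $\mathbb E_t\zeta_t=0$. Since $\mathbb E_t\xi_t^2=\lambda$ and $\|\zeta_t-\xi_t/\lambda\|_2\lesssim\tau_t^{-a}$, we have
$$
\mathbb E\zeta_t^2\to d_\star,\qquad \mathbb E[\lambda\zeta_t^2]\to1 .
\tag{10}
$$

Put $Y_t=|\varepsilon_t|+|u_t|+|u_t'|$. Taylor's formula and (4) give
$$
|\mathcal R_t|\lesssim Y_t(|u_t|+|u_t'|)+(1+|\varepsilon_t|)/P_t' .
$$
The exponent in (8) does not depend on $p$. Therefore $\Pr\{Y_t>\tau_t^{-a/2}\}$ is smaller than every power of $1/\tau_t$, up to a constant. Splitting on this event and using Hölder's inequality,
$$
\|\mathcal R_t\|_2\lesssim\tau_t^{-a/2}\big(\|u_t\|_2+\|u_t'\|_2\big)+\tau_t^{-1}.
\tag{11}
$$

### 3.5. Mean behavior and variance of the ratings

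Conditioning (9) on the skill gives
$$
m_{t+1}=m_t-\frac c{n_t}(I-T)m_t+\frac c{n_t}\mathbb E[\mathcal R_t\mid\theta^*=\cdot\,].
\tag{12}
$$
Let $t_0$ be the first time with $n_t\ge2c$, so that $\tau_{t_0}\lesssim1$. From then on, the linear part of (12) has norm at most $1-\gamma/n_t$ on odd functions. On odd functions orthogonal to $\phi$, it has norm at most $1-\gamma_2/n_t$ for some $\gamma_2>\gamma$.

Define $w_{t_0}=0$ and $w_{t+1}=(1-c/n_t)w_t+c\zeta_t/n_t$. Then $\mathbb E[w_t\mid\theta^*]=0$ and
$$
\mathbb Ew_{t+1}^2=(1-c/n_t)^2\,\mathbb Ew_t^2+c^2\,\mathbb E\zeta_t^2/n_t^2 .
$$
The same recursion holds with the weight $\lambda$. Solving both and using (10), we get
$$
\mathbb Ew_t^2\lesssim\frac1{n_t},\qquad t\,\mathbb Ew_t^2\to\frac{c^2d_\star}{2c-1},\qquad t\,\mathbb E[\lambda w_t^2]\to\frac{c^2}{2c-1}.
\tag{13}
$$
The remaining part $\tilde w_t=u_t-m_t(\theta^*)-w_t$ satisfies
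$$
\|\tilde w_{t+1}\|_2\le(1-c/n_t)\|\tilde w_t\|_2+c\|\mathcal R_t\|_2/n_t .
\tag{14}
$$

Put $\gamma_*=\min(\gamma,1/2)$, and suppose that $\|u_t\|_2\lesssim\tau_t^{-b}$ for some $b<\gamma_*$. Then (11) gives $\|\mathcal R_t\|_2\lesssim\tau_t^{-b-a/2}$. By (5) and (12)–(14), the bound on $u_t$ holds with every exponent below $\min(\gamma_*,b+a/2)$. Starting from (8), finitely many repetitions give every exponent below $\gamma_*$. Consequently
$$
\|\mathcal R_t\|_2\lesssim\tau_t^{-\gamma_*-a/4}.
$$

One more use of (5) shows that, for some $\kappa\in(0,a/4]$, the following quantities are $O(\tau_t^{-\gamma_*-\kappa})$ in $L^2$: the variable $\tilde w_t$, the component of $m_t$ orthogonal to $\phi$, and, if $\gamma>1/2$, all of $m_t$.

If $\gamma\le1/2$, put $Z_t=-\tau_t^\gamma\langle m_t,\phi\rangle/\langle\phi,\phi\rangle$. By (12),
$$
Z_{t+1}=[1+O(n_t^{-2})]Z_t+O(\tau_t^{-\kappa}/n_t).
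$$
Thus $Z_t$ has a limit $A$, and
$$
|Z_t-A|\lesssim\tau_t^{-\kappa}.
\tag{15}
$$
With the convention $A=0$ when $\gamma>1/2$, we have proved
$$
\big\|u_t+A\tau_t^{-\gamma}\phi(\theta^*)-w_t\big\|_2\lesssim\tau_t^{-\gamma_*-\kappa}.
\tag{16}
$$

### 3.6. Mean-square deviation and mean behavior of the loss

The variables $\phi(\theta^*)$ and $w_t$ are orthogonal, so (13) and (16) give the statements about $u_t$ and $d_t$ in (i)–(iii). Expanding (3) and using the independence of the opponent,
$$
\ell_t=\mathbb E\big[\lambda\,(u_t-m_t(\theta^*))^2\big]+\langle m_t,(I-T)m_t\rangle+O(\mathbb E|u_t|^3).
$$
The truncation used for (11) gives $\mathbb E|u_t|^3\lesssim\tau_t^{-a/2}d_t+\tau_t^{-2}$. The statements about $\ell_t$ now follow from (13) and (16).

### 3.7. Persistence of the compression

We prove (iv). Let $P_0\to\infty$ with $\tau_t\to\tau$ fixed. Conditionally on $\theta^*=x$, the pair $(\theta_t,P_t/P_0)$ converges in $L^2$, uniformly in $x$, to the solution of
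$$
\partial_\tau\bar\theta(x)=\frac c{\bar P(x)}\int\big[\sigma(x-x')-\sigma(\bar\theta(x)-\bar\theta(x'))\big]\mu(dx'),
$$
$$
\partial_\tau\bar P(x)=\int\mathcal L(\bar\theta(x)-\bar\theta(x'))\,\mu(dx'),
\tag{17}
$$
with $\bar\theta=0$ and $\bar P=1$ at $\tau=1$. Indeed, the vector field is bounded and Lipschitz in the supremum norm on $\{\bar P\ge1\}$. The recursion (2) is its Euler scheme with step $1/P_0$, perturbed in each step by a martingale difference $O(1/P_0)$ and an error $O(P_0^{-2})$. Gronwall's inequality gives the convergence.

Put $G(x,\tau)=x-\bar\theta(x,\tau)$ and $H(\tau)=\langle G,\phi\rangle/\langle\phi,\phi\rangle$. Since (8) and (15) are uniform in $P_0$,
$$
\sup_x\big(|G|+|\bar P/\tau-\lambda|\big)\lesssim\tau^{-a},\qquad
\limsup_{P_0\to\infty}|A(P_0)-\tau^\gamma H(\tau)|\lesssim\tau^{-\kappa}.
\tag{18}
$$
It suffices to show that $\tau^\gamma H(\tau)$ has a positive limit.

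The function $\bar\theta$ is odd. If $x\ge0$ and $\bar\theta(x)=0$, the first equation in (17) has a nonnegative right-hand side. Hence $\bar\theta\ge0$ on $[0,B]$. For $s\in[0,1]$, put $\vartheta_s(x)=(1-s)x+s\bar\theta(x)$. The fundamental theorem of calculus and oddness give, for $x\ge0$,
$$
\tau\,\partial_\tau G(x)=-j(x,\tau)G(x)+\int_{x'>0}k(x,x',\tau)G(x')\,\mu(dx'),
\tag{19}
$$
where
$$
j=\frac{c\tau}{\bar P(x)}\int_0^1\!\!\int\mathcal L(\vartheta_s(x)-\vartheta_s(x'))\,\mu(dx')\,ds,
$$
$$
k=\frac{c\tau}{\bar P(x)}\int_0^1\big[\mathcal L(\vartheta_s(x)-\vartheta_s(x'))-\mathcal L(\vartheta_s(x)+\vartheta_s(x'))\big]ds .
$$
By (7), $k\ge0$. Since $G(x,1)=x$, it follows that $G\ge0$ on $[0,B]$. Hence $(1-s)x\le\vartheta_s(x)\le x$ and $\bar P\asymp\tau$. Formula (7) now gives the two-sided bound
$$
k(x,x',\tau)\asymp xx' .
$$

By (18), $j=c+O(\tau^{-a})$. The integrating factor of (19) between times $\tau_1$ and $\tau$ is therefore comparable to $(\tau_1/\tau)^c$, uniformly in $x$. Variation of constants yields
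$$
G(x,\tau)\asymp x\Big[\tau^{-c}+\int_1^\tau\Big(\frac{\tau_1}{\tau}\Big)^c\int_{x'>0}x'G(x',\tau_1)\,\mu(dx')\,\frac{d\tau_1}{\tau_1}\Big].
$$
The bracket is positive and does not depend on $x$. Thus $H>0$ and $\sup_x|G|\lesssim H$.

Finally, by (18), equation (19) reads $\tau\partial_\tau G=-c(I-T)G+O(\tau^{-a}\sup_x|G|)$. Projection on $\phi$ gives
$$
\tau\,\frac{dH}{d\tau}=\big[-\gamma+O(\tau^{-a})\big]H .
$$
Since $\int_1^\infty\tau^{-1-a}d\tau<\infty$, the function $\tau^\gamma H$ has a finite positive limit. This completes the proof of Theorem 1. ∎

### 3.8. Finite leagues

Theorem 1 does not exclude that $A$ vanishes for particular values of $P_0$. In a finite league, no choice of $P_0$ restores the parametric rate.

We drop (A) and fix arbitrary skills. Put $h_{ij}=\mathcal L(\theta_i^*-\theta_j^*)$ and $\lambda_i=(M-1)^{-1}\sum_{j\ne i}h_{ij}$. Let $T_M$ have zero diagonal and off-diagonal entries $h_{ij}/[(M-1)\lambda_i]$, and let $\rho_M<1$ be its second largest eigenvalue. Let
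$$
e_t=\max_{i,j}|u_{t,i}-u_{t,j}|
$$
be the largest error in a difference of ratings.

**Theorem 2.** *Suppose that $\gamma=c(1-\rho_M)<1/2$. For either rule, every $P_0>0$ and every $b>\max(\gamma,1/4)$, we have $\limsup_{t\to\infty}t^be_t=\infty$ almost surely.*

*Proof.* The argument is of the kind used to exclude convergence to unstable points [17]. Constants may now depend on the league and the sample path. We may assume $b<1/2$. Let $E$ be the event that $e_t=O(t^{-b})$.

On $E$, the differences of ratings are bounded. Hence all precisions grow linearly and $1-g=O(1/t)$. By (4) and the strong law for bounded martingale differences,
$$
\varepsilon_{t,i}:=t\lambda_i/P_{t,i}-1=O(t^{-b})\quad\text{on }E .
$$

Let $\varphi$ be an eigenvector for $\rho_M$. Then $\sum_i\lambda_i\varphi_i=0$, so $V_t=\sum_i\lambda_i\varphi_iu_{t,i}$ satisfies $|V_t|\lesssim e_t$. Let $i'$ be the opponent of $i$ in round $t$, and let $\xi_{t,i}$ be the result of $i$ minus its true winning probability. Expansion of (2) gives
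$$
V_{t+1}=(1-\gamma/t)V_t+(\zeta_t+\tilde\zeta_t+\mathcal R_t)/t .
$$
Here $\zeta_t=c\sum_i\varphi_i\xi_{t,i}$, and $\tilde\zeta_t$ is
$$
c\sum_i\varphi_i\big[\varepsilon_{t,i}\xi_{t,i}-h_{ii'}(u_{t,i}-u_{t,i'})\big]
$$
minus its conditional mean given the past of the league. On $E$, we have $\mathcal R_t=O(t^{-2b})$, and the conditional variance of $\tilde\zeta_t$ is $O(t^{-2b})$. The $\zeta_t$ are independent, identically distributed, bounded and centered. Their variance is positive because $\varphi$ is not constant.

Put $\Pi_t=\prod_{s=1}^{t-1}(1-\gamma/s)^{-1}$, which is asymptotic to a constant times $t^\gamma$, and put $N_t=\sum_{s\ge t}\Pi_{s+1}\zeta_s/s$. On $E$ we have $\Pi_tV_t\to0$, since $b>\gamma$. Summing the recursion,
$$
\Pi_tV_t+N_t=-\sum_{s\ge t}\Pi_{s+1}(\tilde\zeta_s+\mathcal R_s)/s .
$$
The terms $\mathcal R_s$ contribute $O(t^{\gamma-2b})$. The martingale $\sum_ss^{(b-1)/2}\tilde\zeta_s$ converges almost surely on $E$, because its conditional variances are summable there. By summation by parts, the terms $\tilde\zeta_s$ contribute $O(t^{\gamma-1/2-b/2})$. As $b>1/4$,
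$$
t^{1/2-\gamma}(\Pi_tV_t+N_t)\to0\quad\text{almost surely on }E .
$$

However, $N_t$ is independent of $V_t$, and $t^{1/2-\gamma}N_t$ converges in law to a nondegenerate Gaussian variable. The probability that the last displayed quantity lies in $[-\epsilon,\epsilon]$ is therefore at most $C\epsilon+o(1)$, with $C$ deterministic. Fatou's lemma gives $\Pr(E)\le C\epsilon$ for every $\epsilon>0$. ∎

## 4. Discussion

### 4.1. Location of the threshold

A game between two teams of similar skill adds much to their precisions. Yet it says little about an error that both teams share, such as a compression of the whole rating scale. In a widely spread league, these games supply most of the precision, so the steps shrink before the scale has been learned. The eigenvalue $\rho$ measures this effect. The following bounds are proved in Appendix B.

**Proposition 2.**

*(i) Under (A), $\rho\le(\cosh^2B-1)/(\cosh^2B+1)$, with equality when the skills are $\pm B$.*

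*(ii) If $\mu$ is the Gaussian law $\mathcal N(0,v)$ conditioned on $[-B,B]$, then*
$$
\rho\le\frac v{v+2}\quad\text{for every }B,\qquad \liminf_{B\to\infty}\rho\ge\frac v{v+\pi^2/3}.
$$

*(iii) If the skills are independent $\mathcal N(0,v)$ variables, without truncation, then $\liminf_{M\to\infty}\rho_M\ge v/(v+\pi^2/3)$ almost surely.*

For $c=1$, truncated Gaussian leagues are thus on the efficient side when $v<2$. They are on the slow side when $v>\pi^2/3\approx3.29$ and the truncation is wide. The exponent $2(1-\rho)$ can be arbitrarily small. By (iii) and Theorem 2, the slowdown also occurs with the untruncated Gaussian skills of [1].

The slow term in (16) depends only on the skill, so it is a distortion of the rating scale. It harms the ratings and the predicted probabilities. We do not claim that it harms the order of the teams.

### 4.2. Choice of the gain

When $\rho>1/2$, any gain above $1/[2(1-\rho)]$ restores the rate $1/t$. The efficiency, meaning the limit of $d_\star/(t\,d_t)$, is then $(2c-1)/c^2$. Its supremum over these gains is
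$$
4\rho(1-\rho)<1 .
$$
By Theorem 1(ii)–(iv), smaller gains do not exceed this value when $P_0$ is large. For truncated Gaussian skills, Proposition 2 shows that any $c\ge1$ with $c>(v+2)/4$ gives the rate $1/t$.

### 4.3. Recovering the bound with an auxiliary rating

The slow mode arises because each rating is updated against other ratings that are equally slow. This feedback can be removed, in the spirit of two-time-scale stochastic approximation.

Let every team keep two pairs $(\theta,P)$. The *auxiliary* pair follows the plain rule with gain $c_0\ge1$. The *reported* pair follows the plain rule with gain $1$, but uses the opponent's auxiliary rating as $\theta_t'$.

**Theorem 3.** *Assume (A) and $c_0(1-\rho)>1/2$. For every $P_0>0$, the reported ratings satisfy $t\,d_t\to d_\star$ and $t\,\ell_t\to1$.*

*Proof.* By Lemma 1, the auxiliary ratings of the opponents satisfy the hypotheses of Lemma 2 in Appendix A. (The exponential moment is supplied by Lemma 2(a).) Hence (8) holds for the reported pair.

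Equations (9)–(11) remain valid with $c=1$, where $m_t$ and $u_t'$ now refer to the auxiliary ratings. By (13) and (16), these satisfy $\|m_t\|_{L^2(\mu)}=O(t^{-1/2-\kappa})$ and $\|u_t'\|_2=O(t^{-1/2})$.

Let $w_t$ be defined as in Section 3.5, with $c=1$. The difference $u_t-w_t$ satisfies (14), with $\mathcal R_t+Tm_t(\theta^*)$ in place of $\mathcal R_t$. The same repeated use of (5) and (11) gives $\|u_t-w_t\|_2=o(t^{-1/2})$. Now (13) and the expansion of the loss in Section 3.6 give the result. ∎

The modification needs neither the horizon nor the distribution of the skills. By Proposition 2(i), it suffices to take $c_0\ge1$ with $c_0>(1+\cosh^2B)/4$. Increasing $c_0$ further does not change the limits.

## 5. Examples

### 5.1. Example 1

Consider a league with equally many strong and weak teams, of skills $\pm B$. The threshold $\rho=1/2$ corresponds to $\cosh^2B=3$. At this point a strong team beats a weak one with probability $(1+\sqrt{2/3})/2\approx0.908$.

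If that probability is $0.95$, then $\rho=81/119$. With $c=1$ and large $P_0$, the MSD decays as $t^{-76/119}\approx t^{-0.64}$. Any gain $c\ge1.57$ gives the rate $1/t$.

### 5.2. Example 2

For ten seasons of the Italian volleyball SuperLega, [1] reports estimated variances between $1.2$ and $3.7$. Four are below $2$, one is above $\pi^2/3$, and five lie in between. These leagues have only 12 to 15 teams and the estimates are noisy, so the comparison does not test our asymptotic results. It does indicate that the threshold lies at variances met in practice.

## 6. Concluding remarks

We analyzed the adjustment of the Elo step size by accumulated information, without replacing the algorithm by a linear model. The main conclusions are the following.

- In large leagues with bounded symmetric skills and $\rho<1/2$, the usual rule has the MSD $d_\star/t$. For smooth skill densities, discarding all correlations between teams then costs nothing to first order.
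- When $\rho>1/2$, a small initial step leaves a compression that decays as $t^{-(1-\rho)}$. In a finite league with $\rho_M>1/2$, no initial step gives the parametric rate.
- A larger gain repairs the rate at the cost of a constant factor. An auxiliary rating repairs both the rate and the constant.

Some cases remain open. Theorem 1 takes $M\to\infty$ before $t\to\infty$ and does not cover unbounded or asymmetric skills. For the attenuated rule it requires a large $P_0$, a restriction used only to keep the ratings bounded in the mean. The positivity of $A$ is proved only for large $P_0$. Draws, home-field advantage and time-varying skills were not considered.

## Appendix A. Proof of Lemma 1

Put $\delta_t=1/P_t-1/P_{t+1}$. Then
$$
\frac{q_t}{P_t^2}\lesssim\delta_t\le\frac{q_t}{P_t^2},\qquad \sum_t\delta_t\le\frac1{P_0},\qquad \theta_{t+1}-\theta_t=\frac{c\,r_t}{P_t}-c\,r_t\delta_t .
\tag{A.1}
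$$
We first study one team against prescribed opponents, and then close the loop. The symbols $\nu_1,\nu_2,\dots$ denote positive constants.

**Lemma 2.** *A team with skill $x\in[-B,B]$ follows (2) against independent opponents whose skills have law $\mu$ and whose precisions are at least $P_{\min}$. If the hypotheses below hold for $t<t_1\le\infty$, the conclusions hold for $t\le t_1$, uniformly in $x$ and $t_1$.*

*(a) If $\mathbb E|\theta_t'|\lesssim1$, then $\mathbb Ee^{\kappa|\theta_t|}\lesssim1$ for some $\kappa>0$.*

*(b) If $\mathbb Ee^{\kappa|\theta_t'|}\lesssim1$ for some $\kappa>0$, there is $K\ge B+1$ such that, for every $p$,*
$$
\|(|\theta_t|-K)_+\|_p\lesssim n_t^{-1/2},\qquad \|1/P_t\|_p\lesssim1/n_t .
$$

*(c) If, in addition, $\eta_t:=\mathbb E|u_t'|+\mathbb E(1-g)\lesssim\tau_t^{-b}$ for some $b>0$, then (8) holds.*

*Proof of (a).* By Markov's inequality, $|\theta_t'|\le K/2$ with probability close to $1$ when $K$ is large. Moreover, every true winning probability lies in $[\sigma(-2B),\sigma(2B)]$. Hence there is $\nu_1$ such that, for all large $K$,
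$$
\mathbb E_t[\operatorname{sgn}(\theta_t)r_t]\le-2\nu_1,\qquad \mathbb E_tq_t\le\nu_1P_{\min}\qquad\text{whenever }|\theta_t|\ge K .
\tag{A.2}
$$
By (A.1), $\mathbb E_t[\operatorname{sgn}(\theta_t)(\theta_{t+1}-\theta_t)]\le-c\nu_1/P_t$ in this region.

Put $X_t=(|\theta_t|-K)_+$ and $f_t=e^{\kappa X_t}-1-\kappa X_t$, with $\kappa\le1$. The steps are bounded by $c/P_t\lesssim1$, so Taylor's formula gives
$$
\mathbb E_tf_{t+1}\le f_t-\frac{c\nu_1}{P_t}\kappa(e^{\kappa X_t}-1)+\frac{C\kappa^2e^{\kappa X_t}}{P_t^2}.
$$
For small $\kappa$, the right-hand side is at most
$$
f_t-\frac{c\nu_1\kappa^2X_t}{2P_t}+\frac{C\kappa^2}{P_t^2}.
$$
This is at most $f_t$ when $X_t$ exceeds a constant. Otherwise $\theta_t$ is bounded, so $\mathbb E_tq_t\gtrsim1$ and $P_t^{-2}\lesssim\mathbb E_t\delta_t$. Thus $f_t+C'/P_t$ is a supermartingale for a suitable $C'$, which proves (a).

*Proof of (b).* By (4),
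$$
q_tX_t\le e^{-g_0|z_t|}\big[|z_t|+(|\theta_t'|-K)_+\big]\lesssim1+|\theta_t'| .
$$
Separating the case $|\theta_t'|\le K/2$, we can enlarge $K$ so that $\mathbb E_t[q_tX_t]\le c\nu_1$. We also take $K>B+1+c/P_{\min}$.

Call round $t$ *near* if $|\theta_t|\le K$, and *far* otherwise. Put $Q_t=P_tX_t$. In a near round, $Q_{t+1}\le c$. In a far round the rating cannot change sign, so
$$
Q_{t+1}=(Q_t+I_t)_+,\qquad I_t=q_tX_t+c\operatorname{sgn}(\theta_t)r_t,\qquad \mathbb E_tI_t\le-c\nu_1 .
$$
Let $W_t$ be the sum of $I_s-\mathbb E_sI_s$ over the far rounds $s<t$. Its increments are bounded in every $L^p$. The inequalities of Burkholder and Doob give $\|\max_{s\le t}|W_s|\|_p\lesssim\sqrt t$. Going back to the last near round, we obtain
$$
Q_t\le c+2\max_{s\le t}|W_s| .
\tag{A.3}
$$

Let $J_t$ be the number of near rounds before $t$. Taking the positive part adds at most $c$, and does so only when the next round is near. Summing the increments of $Q$ therefore gives
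$$
0\le Q_t\le W_t-c\nu_1(t-J_t)+c(2J_t+1).
$$
Hence $J_t\ge\nu_2t-C(1+|W_t|)$. In near rounds $\mathbb E_tq_t\gtrsim1$, and $q_t-\mathbb E_tq_t$ is a bounded martingale difference. It follows that $\Pr\{P_t<\nu_3t\}\lesssim t^{-p}$ for every $p$ and all $t\ge1$.

Together with $P_t\ge P_0$, this gives $\|n_t/P_t\|_p\lesssim1$: the case $t\le P_0$ is immediate, and otherwise $n_t\le2t$. The bound on $X_t=Q_t/P_t$ follows from (A.3) and Hölder's inequality.

*Proof of (c).* Put $\Phi(\theta)=\int\sigma(\theta-x')\mu(dx')$. By (4),
$$
\mathbb E_tr_t=\Phi(x)-\Phi(\theta_t)+O(\eta_t).
$$
The function $\Phi$ is increasing, with derivative at least $\nu_4$ on $[-K,K]$. Hence
$$
u_t[\Phi(\theta_t)-\Phi(x)]\ge\nu_4|u_t|(|u_t|-X_t).
$$
For even $p$, put $U_t=\mathbb Eu_t^p$. Taylor's formula, (A.1) and $P_t\le n_t$ give
$$
U_{t+1}\le\Big(1-\frac{pc\nu_4}{n_t}\Big)U_t+C\,\mathbb E\Big[\frac{|u_t|^{p-1}}{P_t}\Big(X_t+\eta_t+\frac1{P_t}\Big)+\frac{u_t^{p-2}}{P_t^2}+\frac1{P_t^p}\Big].
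$$
By (b) and the inequalities of Hölder and Young,
$$
U_{t+1}\le\Big(1-\frac{pc\nu_4}{2n_t}\Big)U_t+\frac{C}{n_t}\,\tau_t^{-p\min(b,1/2)} .
$$
Now (5) gives $\|u_t\|_p\lesssim\tau_t^{-a}$ for any $a<\min(c\nu_4/2,b,1/2)$. This range does not depend on $p$.

Finally,
$$
P_t-n_t\lambda(x)=P_0[1-\lambda(x)]+\sum_{s<t}(q_s-\mathbb E_sq_s)+\sum_{s<t}O(|u_s|+\eta_s).
$$
The $L^p$ norm of the right-hand side is $O(n_t\tau_t^{-a})$. ∎

*Proof of Lemma 1.* Put $\psi(w)=\sqrt{1+w^2}-1$. For $|\Delta|\le2B$,
$$
\psi(z-\Delta)\lesssim D(\Delta,z)\le(z-\Delta)^2/8 .
$$
The function $\psi$ is convex and the error of the opponent has mean zero. Hence
$$
\mathbb E\psi(u_t)\lesssim\ell_t\le\mathbb Eu_t^2/4 .
\tag{A.4}
$$

Put $F_t=\mathbb E_t\sigma(z_t)-\Phi(\theta^*)$ and $\pi_t=\mathbb E[1-g(P_t)]$. Then $\mathbb E_tr_t=-F_t+O(\pi_t)$.

Evaluate $\ell_t$ and $\ell_{t+1}$ on two independent copies of the whole process, and expand $D$ in its second argument. The first-order term is $2\mathbb E[F_t(\theta_{t+1}-\theta_t)]$. Since the steps are bounded and $\mathcal L(z+w)\le e^{|w|}\mathcal L(z)$, the second-order term is at most a constant times $\mathbb E[\mathcal L(z_t)/P_t^2]$. By (4) and (A.1), this is $O(\mathbb E\delta_t)$. Using (A.1) again, together with Young's inequality and $P_t\le n_t$, we obtain
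$$
\ell_{t+1}\le\ell_t-\frac c{n_t}\mathbb EF_t^2+C\,\mathbb E\delta_t+C\pi_t^2\,\mathbb E\frac1{P_t}.
\tag{A.5}
$$

For the plain rule $\pi_t=0$, so summation gives $\ell_t\le\ell_0+C/P_0$.

For the attenuated rule, take $P_{\min}=1$ and suppose that there is a first time $t_1$ with $\ell_{t_1}>\ell_0+1$. Before $t_1$, (A.4) bounds $\mathbb E|\theta_t|$. Parts (a) and (b) of Lemma 2 then apply in succession, and give $\pi_t\lesssim\mathbb E[1/P_t]\lesssim1/n_t$. Summation of (A.5) yields $\ell_{t_1}\le\ell_0+C/P_0$, with $C$ independent of $t_1$ and $P_0$. This is impossible if $P_0>C$.

In both cases $\ell_t$ is bounded, so parts (a) and (b) of Lemma 2 hold at all times.

Let $\chi(u)=\max(-1,\min(u,1))$ and $\Delta=\theta^*-\theta^{*\prime}$. Since $z_t-\Delta=u_t-u_t'$, symmetrization gives
$$
\mathbb E[F_t\chi(u_t)]=\tfrac12\mathbb E\big[(\sigma(z_t)-\sigma(\Delta))(\chi(u_t)-\chi(u_t'))\big]
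\gtrsim\mathbb E[\chi(u_t)-\chi(u_t')]^2=2\,\mathbb E\chi(u_t)^2 .
$$
By the Cauchy–Schwarz inequality, $\mathbb E\chi(u_t)^2\lesssim\mathbb EF_t^2$. Also $|u_t|\le(K+B)|\chi(u_t)|+X_t$. Hence (A.4) and Lemma 2(b) give $\ell_t\lesssim\mathbb EF_t^2+1/n_t$. Substitution in (A.5) yields
$$
\ell_{t+1}\le(1-\nu_5/n_t)\ell_t+C/n_t^2 .
$$
By (5) and (A.4), $\mathbb E|u_t|\lesssim\tau_t^{-b}$ for some $b>0$. Lemma 2(c) now gives (8). ∎

## Appendix B. Proof of Proposition 2

*(i)* For $x,x'\in[0,B]$, we have
$$
\frac{\mathcal L(x-x')-\mathcal L(x+x')}{\mathcal L(x-x')+\mathcal L(x+x')}\le\frac{\mathcal L(0)-\mathcal L(2B)}{\mathcal L(0)+\mathcal L(2B)}=\frac{\cosh^2B-1}{\cosh^2B+1}.
$$
Evaluating $\rho\phi=T\phi$ at a maximum of $\phi$ on $[0,B]$ gives the bound. The case of equality follows by direct computation.

*(ii), upper bound.* Let $\mu_x$ be the probability law proportional to $\mathcal L(x-x')\mu(dx')$. Put $\omega=v/(v+2)$ and let $\epsilon>0$. Since $0<-(\ln\mathcal L)''\le1/2$, the likelihood ratio of $\mu_{x+\epsilon}$ to $\mu_x$ is increasing.

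Next, translate $\mu_x$ to the right by $\omega\epsilon$. On the common support, the logarithm of its likelihood ratio to $\mu_{x+\epsilon}$ has derivative at least
$$
\frac{\omega\epsilon}v-\frac{(1-\omega)\epsilon}2=0 .
$$
Its support also lies further to the right. Thus every quantile of $\mu_{x+\epsilon}$ exceeds the corresponding quantile of $\mu_x$ by an amount in $[0,\omega\epsilon]$. It follows that $T$ multiplies Lipschitz constants by at most $\omega$. Applying this to the smooth nonconstant function $\phi$ gives $\rho\le\omega$.

*(ii), lower bound, and (iii).* Let $x,x'$ be independent $\mathcal N(0,v)$ variables and let $h=\mathcal L(x-x')$. The logistic density is a mixture of centered Gaussian densities whose random variance $V$ has mean $\pi^2/3$ [18].

For given $V$, weighting by that Gaussian density has total mass proportional to $(V+2v)^{-1/2}$. It changes the variance of $x-x'$ to $s(V)=2vV/(V+2v)$ and leaves the law of $x+x'$ unchanged. Therefore
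$$
\frac{\mathbb E[hxx']}{\mathbb E[hx^2]}=\frac{2v-\bar s}{2v+\bar s},\qquad
\bar s=\frac{\mathbb E[s(V)(V+2v)^{-1/2}]}{\mathbb E[(V+2v)^{-1/2}]} .
$$
The function $s$ is increasing and concave, while the weight is decreasing. Hence $\bar s\le\mathbb Es(V)\le s(\pi^2/3)$, and the ratio is at least $v/(v+\pi^2/3)$.

By dominated convergence, this ratio is the limit as $B\to\infty$ of the Rayleigh quotient of $T$ at the odd function $f(x)=x$. This proves the lower bound in (ii).

For (iii), test $T_M$ on the vector of skills, centered with the weights $\lambda_i$. By the strong law for $U$-statistics, the centering constant tends to zero and the Rayleigh quotient converges almost surely to the same ratio. ∎
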